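\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cI{\mathcal I}
\newcommand\cP{\mathcal P}
\newcommand\cT{\mathcal T}
\newcommand\rH{\mathrm H}
\newcommand\Pos{\mathrm{Pos}}
\newcommand\id{\mathrm{id}}
\newcommand\1{\mathbf 1}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Continuity of the Collatz-Wielandt quotient and the index of a pair of nonnegative operators}
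\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cA,\cB$ be linear operators taking positive semidefinite $n\times n$ matrices to positive semidefinite $m\times m$ matrices, with $\cB(I)$ positive definite, and let $d=\min(m,n)$. We show that the Collatz-Wielandt quotient $\rho(\cA,\cB)$ is a continuous function of $\cA$ if and only if the rank of $\cB(X)$ depends only on the rank of $X\succeq0$. In that case it satisfies an explicit H\"older inequality with exponent $1/(2d-1)$. For the spectral radius of a completely positive operator, this replaces Elsner's exponent $1/n^2$ by the best possible one, $1/(2n-1)$. For every pair, the regularized quotients converge at a rate given by an index that generalizes the size of a Jordan block. The index is at most $2d-1$, this bound is sharp, and every rational number $\ge1$ is an index. Finally, approximating the quotient of two strictly positive quantum channels within any fixed factor is PosSLP-hard.
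\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Collatz-Wielandt quotient, completely positive operators, H\"older continuity, Elsner's inequality, quantum channels, PosSLP.

\noindent\textbf{2020 Mathematics Subject Classification.} 15A22, 15B48, 47A55, 68Q17, 90C22.

\section{Introduction}\label{sec:intro}
By the Perron-Frobenius theorem, the spectral radius $\rho(A)$ of a nonnegative $n\times n$ matrix is one of its eigenvalues. Its dependence on $A$ is well understood. If $\nu$ is the size of the largest Jordan block of this eigenvalue, then adding $\eps$ to every entry increases $\rho(A)$ by a quantity of order $\eps^{1/\nu}$. For any two complex $n\times n$ matrices one has Elsner's inequality \cite{Els}:
\begin{equation}\label{elsner}
|\rho(A)-\rho(A')|\le(\|A\|+\|A'\|)^{1-\frac1n}\|A-A'\|^{\frac1n}.
\end{equation}

Let $\rH_n\supset\rH_{+,n}\supset\rH_{+,1,n}$ be the sets of Hermitian, positive semidefinite and density matrices of order $n$. A linear operator $\cC:\rH_n\to\rH_m$ is \emph{nonnegative} if $\cC(\rH_{+,n})\subseteq\rH_{+,m}$. These operators form a cone $\Pos(n,m)$. It contains the cone $CP(n,m)$ of completely positive operators $X\mapsto\sum_jK_jXK_j^*$, where the $K_j$ are called Kraus matrices. We say that $\cC$ is \emph{strictly positive}, and write $\cC\succ0$, if $\cC(X)\succ0$ for all $X\in\rH_{+,1,n}$. An example is the CP-operator $\cI(X)=(\tr X)I_m$. Throughout, $d=\min(m,n)$ and $[n]=\{1,\dots,n\}$.

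For a pair $\cA,\cB$ let $r(\cA,\cB,X)=\inf\{t\ge0:\cA(X)\preceq t\cB(X)\}$. Friedland \cite{Fri} studied the \emph{Collatz-Wielandt quotient} and its weak version,
\[
\rho(\cA,\cB)=\inf_{X\succ0}r(\cA,\cB,X),\qquad
\hat\rho(\cA,\cB)=\inf_{X\in\rH_{+,1,n}}r(\cA,\cB,X).
\]
For $A,B\in\mathbb R_+^{m\times n}$ the definitions are the same, with the entrywise order on vectors. These matrix quotients occur in von Neumann's growth model \cite{KMT} and in power control for wireless networks \cite{Avin}. When $\cB$ is the identity operator $\id$, the quotient $\rho(\cA,\id)$ is the spectral radius $\rho(\cA)$.

If the matrix $B$ has no zero row, then $\rho(A_l,B)\to\rho(A,B)$ for \emph{every} sequence of positive matrices $A_l\to A$ \cite[Lemma 2.7]{Fri}. For CP-operators, \cite[Lemma 7.3]{Fri} treats only approximation from above. It gives
\begin{equation}\label{limits}
\lim_{\eps\searrow0}\rho(\cA+\eps\cI,\cB)=\rho(\cA,\cB),\qquad
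\lim_{\eps\searrow0}\rho(\cA,\cB+\eps\cI)=\hat\rho(\cA,\cB),
\end{equation}
where the first equality assumes $\cB(I)\succ0$. We keep this assumption for the rest of the introduction. Our question is the following: \emph{for which $\cB$ is $\rho(\cdot,\cB)$ continuous, and what takes the place of the Jordan block and of \eqref{elsner} for a pair?}

Our first result is a dichotomy. The function $\rho(\cdot,\cB)$ is continuous exactly when $\rank\cB(X)$ is a function of $\rank X$ on $\rH_{+,n}$. If this condition fails, the quotient jumps from $0$ to a positive value. If it holds, the quotient satisfies an inequality like \eqref{elsner} with exponent $1/(2d-1)$. In the case $\cB=\id$ we obtain
\begin{equation}\label{qelsner}
|\rho(\cA)-\rho(\cA')|\le10\,(\|\cA\|+\|\cA'\|)^{1-\frac1{2n-1}}\|\cA-\cA'\|^{\frac1{2n-1}},\qquad\cA,\cA'\in\Pos(n,n).
\end{equation}
The exponent is best possible. Since $\dim\rH_n=n^2$, inequality \eqref{elsner} gives only $1/n^2$.

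Next, for every pair the error in the first limit of \eqref{limits} is asymptotic to a multiple of $\eps^{1/\nu}$. We call $\nu$ the \emph{index} of the pair. In the wireless model with unit noise, the least total power that achieves the signal to interference and noise ratio $1/(\rho+h)$ is of order $h^{-\nu}$. We prove the sharp bound
\[
\nu\le2\min(m,n)-1,
\]
and the same bound for the second limit. The index of a pair of matrices is an integer in $[d]$, whereas every rational number $\ge1$ is the index of a pair of CP-operators. A bound linear in the dimension is special to nonnegative operators. Error bounds for general linear matrix inequalities can have exponentially small exponents \cite{Stu}. For instance, Khachiyan's semidefinite constraints $hx_1\ge x_0$, $x_0x_{i+1}\ge x_i^2$ on positive numbers force $x_k/x_0\ge h^{-2^{k-1}}$.

The last part of the paper concerns computation. The quotient of two CP-operators can be approximated in polynomial time when $\cB$ is $\delta$-positive, that is, when $\cB-\delta\cI$ is completely positive for a given $\delta>0$ \cite[Theorem 8.4]{Fri}. Our rate in \eqref{limits} suggests removing this hypothesis by regularization. We show that $\eps$ may have to be smaller than $2^{-2^n}$ before the regularized quotient is of any use. Moreover, any constant factor approximation of $\rho(\cA,\cB)$, even for strictly positive quantum channels, decides the sign of an integer given by a straight-line program. This is the problem PosSLP of \cite{ABKM}, for which no polynomial time algorithm is known.

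The closest results on H\"older continuity that we know concern the joint spectral radius. Epperlein and Wirth \cite{EW} obtain pointwise estimates by rescaling along an invariant flag. A uniform estimate with the sharp exponent, based on well-rounded approximate extremal norms, is given in \cite[Theorem 2.3]{CS}. We also use geometric weights along a flag, but a pair acts between two different spaces and has no products to estimate. Perturbation bounds for matrix pencils in terms of positive trial vectors appear in \cite{IV}. Tarasov and Vyalyi \cite{TV} reduced PosSLP to \emph{exact} semidefinite feasibility, and Etessami and Yannakakis \cite{EY} reduced it to the approximation of Nash equilibria.

The paper is arranged as follows. Section \ref{sec:prelim} defines the index, and Section \ref{sec:mat} treats pairs of matrices. In Section \ref{sec:chains} we characterize $\rho(\cA,\cB)$ by chains of matrices and bound the index. Section \ref{sec:values} shows which indices occur. Section \ref{sec:cont} proves the dichotomy and \eqref{qelsner}. Section \ref{sec:hard} contains the hardness results.

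\section{Preliminary results}\label{sec:prelim}
We use the spectral norm on Hermitian matrices and the induced norm on operators. Thus $\|\cC\|=\|\cC(I)\|$ for $\cC\in\Pos(n,m)$. The adjoint of $\cC$ for the trace inner product is $\cC^\vee$. Taking adjoints preserves nonnegativity, strict positivity and complete positivity. For $t\ge0$ define
\begin{equation}\label{omega}
\omega(t)=\max_{X\in\rH_{+,1,n}}\lambda_{\min}\big((t\cB-\cA)(X)\big)
=\min_{Z\in\rH_{+,1,m}}\lambda_{\max}\big((t\cB^\vee-\cA^\vee)(Z)\big).
\end{equation}
The two expressions agree by the minimax theorem. The function $\omega$ is nondecreasing, Lipschitz and semialgebraic, and $\omega(0)\le0$. For matrices it is the value of the game $tB-A$, which was used in \cite{KMT}. The next lemma transfers its familiar properties to operators. We write $\rho,\hat\rho$ when the pair is understood.

\begin{lemma}\label{basic}
Let $\cA,\cB\in\Pos(n,m)$.
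\begin{enumerate}
\item $\omega(t)\ge0$ if and only if $t\ge\hat\rho$.
\item If $\omega(t)>0$ then $t>\rho$. The converse holds if $\cB(I)\succ0$.
\item If $X\succeq0$ and $\cB(X)\succ0$ then $\rho\le r(\cA,\cB,X)$. In particular $\rho=\hat\rho$ if $\cB\succ0$.
\item The function \eqref{omega} of the pair $(\cB^\vee,\cA^\vee)$ is $-t\omega(1/t)$ for $t>0$. If $\cA^\vee(I)\succ0$ then $\hat\rho(\cA,\cB)=1/\rho(\cB^\vee,\cA^\vee)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} The inequality $\omega(t)\ge0$ says that $\cA(X)\preceq t\cB(X)$ for some density matrix $X$. Now use the continuity and monotonicity of $\omega$.

\noindent\emph{(2)} The inequality $(t\cB-\cA)(X)\succ0$ forces $t>0$. It persists if we decrease $t$ slightly and add a small multiple of $I$ to $X$. Conversely, if $X\succ0$ and $\cB(I)\succ0$, then $\cB(X)\succ0$, so $(t\cB-\cA)(X)\succ0$ for all $t>r(\cA,\cB,X)$.

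\noindent\emph{(3)} Again $(t\cB-\cA)(X)\succ0$ for all $t>r(\cA,\cB,X)$, and (2) applies.

\noindent\emph{(4)} The first claim is the equality in \eqref{omega}. By (1) and (2), $t>\rho(\cB^\vee,\cA^\vee)$ if and only if $1/t<\hat\rho(\cA,\cB)$.
\end{proof}

Assume that $\cB(I)\succ0$. Then $\rho<\infty$, $\omega(\rho)=0$, and $\omega(t)>0$ for $t>\rho$. A continuous semialgebraic function of one variable has a one-sided Puiseux expansion at each point \cite{BCR}. Hence
\begin{equation}\label{index}
\omega(\rho+h)=ch^\nu(1+o(1)),\qquad h\searrow0,
\end{equation}
with $c>0$ and $\nu$ rational. Since $\omega$ is Lipschitz, $\nu\ge1$.

\begin{definition}
The number $\nu=\nu(\cA,\cB)$ is the \emph{index} of the pair. If $\hat\rho>0$, which is equivalent to $\cA^\vee(I)\succ0$, the \emph{weak index} is $\hat\nu=\nu(\cB^\vee,\cA^\vee)$.
\end{definition}

Suppose that $\cB=\id$ and $t>\rho(\cA)$. The resolvent $\mathcal R_t=\sum_{k\ge0}t^{-k-1}\cA^k$ is nonnegative. So $tX-\cA(X)\succeq\mu I$ implies $X\succeq\mu\mathcal R_t(I)$, and equality is possible in both. Therefore
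\begin{equation}\label{resolvent}
1/\omega(t)=\tr\mathcal R_t(I).
\end{equation}
The right side lies between $\|\mathcal R_t\|$ and $n\|\mathcal R_t\|$. Thus $\nu(\cA,\id)$ is the size of the largest Jordan block of $\cA$ at $\rho(\cA)$.

\begin{lemma}\label{rate}
Let $\cA,\cB\in\Pos(n,m)$ and $\cB(I)\succ0$. Let $\cA',\cB'\in\Pos(n,m)$ satisfy $\|\cA'-\cA\|+\|\cB'-\cB\|\le\eps$. As $\eps\searrow0$ the following hold, with constants depending only on $\cA,\cB$.
\begin{enumerate}
\item $\rho(\cA+\eps\cI,\cB)-\rho\sim(\eps/c)^{1/\nu}$, and $\rho(\cA',\cB')\le\rho+O(\eps^{1/\nu})$.
\item If $\hat\rho>0$ then $\hat\rho-\rho(\cA,\cB+\eps\cI)\sim\hat c\,\eps^{1/\hat\nu}$ for some $\hat c>0$, and $\hat\rho(\cA',\cB')\ge\hat\rho-O(\eps^{1/\hat\nu})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $\cA$ by $\cA+\eps\cI$ replaces $\omega$ by $\omega-\eps$. Passing to $(\cA',\cB')$ changes $\omega(t)$ by at most $(1+t)\eps$. So (1) follows from \eqref{index} and Lemma \ref{basic}(2). For (2), apply (1) to $(\cB^\vee,\cA^\vee)$ and use parts (3) and (4) of Lemma \ref{basic}.
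\end{proof}

The following elementary inequality is where we use that \emph{both} operators are nonnegative.

\begin{lemma}\label{dom}
Let $F,G\in\rH_{+,m}$ and let $\Pi$ be an orthogonal projection. Assume that $z^*Fz\le z^*Gz$ for all $z\in\ker\Pi$. Then for every $\kappa>0$
\[
F\preceq(1+\kappa)G+2(1+\kappa^{-1})(\|F\|+\|G\|)\,\Pi.
\]
\end{lemma}
\begin{proof}
Write $x=z+w$ with $w=\Pi x$. Then
\[
\|F^{1/2}x\|\le\|G^{1/2}z\|+\|F\|^{1/2}\|w\|\le\|G^{1/2}x\|+(\|F\|^{1/2}+\|G\|^{1/2})\|w\|.
\]
Square this and use $(p+q)^2\le(1+\kappa)p^2+(1+\kappa^{-1})q^2$.
\end{proof}

\section{A pair of nonnegative matrices}\label{sec:mat}
Identify $A\in\mathbb R_+^{m\times n}$ with the CP-operator $X\mapsto\diag(Ax)$, where $x$ is the diagonal of $X$. This preserves both quotients. The norm of this operator is the maximal row sum $\|A\|_\infty$. The proof below shows our method in its simplest form.

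\begin{theorem}\label{matrix}
Assume that $B\in\mathbb R_+^{m\times n}$ has no zero row, and let $\beta$ be its least positive entry.
\begin{enumerate}
\item For all $A,A'\in\mathbb R_+^{m\times n}$,
\[
|\rho(A,B)-\rho(A',B)|\le\frac3\beta\,(\|A\|_\infty+\|A'\|_\infty)^{1-\frac1d}\|A-A'\|_\infty^{\frac1d}.
\]
\item The index $\nu(A,B)$ belongs to $[d]$. Each element of $[d]$ is the index of some pair of $m\times n$ matrices.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} Let $a=\|A\|_\infty+\|A'\|_\infty$, $\eps=\|A-A'\|_\infty>0$ and $\theta=(\eps/a)^{1/d}$. Testing with $\1_n$ shows that both quotients lie in $[0,a/\beta]$. So we may assume that $\theta\le\frac12$.

Let $Ax\le tBx$, where after relabeling $x_1\ge\dots\ge x_n>0$. Let $u_l$ be the vector with coordinates $\min(1,x_j/x_l)$. Let $S_l$ be the set of rows of $B$ with a positive entry in the first $l$ columns, and put $S_0=\emptyset$. For $i\notin S_{l-1}$ we have $(Au_l)_i\le(Ax)_i/x_l\le t(Bx)_i/x_l=t(Bu_l)_i$. Hence, with $\1_S$ the indicator vector of $S$,
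\[
Au_l\le tBu_l+a\1_{S_{l-1}},\qquad Bu_l\ge\beta\1_{S_l}.
\]
Let $l_1<\dots<l_k$ be the indices with $S_l\ne S_{l-1}$. Then $k\le d$ and $S_{l_k}=[m]$. The positive vector $y=\sum_j\theta^{j-1}u_{l_j}$ satisfies
\[
y\le2\cdot\1_n,\qquad By\ge\beta\theta^{d-1}\1_m,\qquad Ay\le(t+a\theta/\beta)By.
\]
Thus $\rho(A',B)\le t+(a\theta+2\eps\theta^{1-d})/\beta=t+3a\theta/\beta$. Let $t$ decrease to $\rho(A,B)$, and then interchange $A$ and $A'$.

\noindent\emph{(2)} Part (1) and Lemma \ref{rate} give $\nu\le d$. The number $\omega(t)$ is the value of a linear program whose coefficients are affine in $t$. By Cramer's rule it equals, for each $t$, one of finitely many rational functions of $t$. So the exponent in \eqref{index} is an integer.

Let $J_k$ be the Jordan block of order $k$ with eigenvalue $1$, and take $A=J_k\oplus I_{d-k}$, $B=I_d$. As in \eqref{resolvent}, $1/\omega(t)=\1_d^\top(tI-A)^{-1}\1_d$ for $t>1$, so $\nu=k$. Repeating a row or a column in both matrices does not change $\omega$.
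\end{proof}

\section{Optimal chains for a pair of operators}\label{sec:chains}
A pair of matrices always has an optimal vector \cite[Lemma 2.6]{Fri}. This fails for CP-operators.

\begin{example}
For $X=[x_{ij}]\in\rH_2$ let $\cA(X)=x_{22}\1_2\1_2^\top$ and $\cB(X)=\diag(x_{11},x_{22})$. On $\rH_{+,1,2}$ we have $r(\cA,\cB,X)=1+x_{22}/x_{11}$ if $x_{22}>0$, and $r(\cA,\cB,X)=0$ otherwise. So $\rho=1$ is not a value of $r(\cA,\cB,\cdot)$.
\end{example}

We therefore replace a single matrix by a short sequence of matrices.

\begin{definition}\label{chain}
Let $t\ge0$ and $\beta>0$. A \emph{$(t,\beta)$-chain} of length $k$ for $(\cA,\cB)$ consists of $U_1,\dots,U_k\in\rH_{+,n}$ of norm at most $1$ and orthogonal projections $\Pi_0=0,\Pi_1,\dots,\Pi_k=I_m$, such that for each $j\in[k]$:
\begin{enumerate}
\item[(a)] $\cB(U_j)\succeq\beta\Pi_j$;
\item[(b)] $z^*\cA(U_j)z\le t\,z^*\cB(U_j)z$ for all $z\in\ker\Pi_{j-1}$.
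\end{enumerate}
\end{definition}
If $\Pi_j=\Pi_{j-1}$ then the $j$-th term can be deleted. So a chain of length at most $n$ with $\Pi_0\preceq\Pi_1\preceq\cdots$ contains a chain of length at most $d$.

\begin{lemma}\label{sum}
Let $\cA,\cB\in\Pos(n,m)$ have a $(t,\beta)$-chain of length $k$. Put $M=\|\cA\|+t\|\cB\|$. For $0<\sigma\le\frac12$ the matrix $X_\sigma=\sum_{j=1}^k\sigma^{2j-2}U_j$ satisfies
\[
\|X_\sigma\|\le\tfrac43,\qquad\cB(X_\sigma)\succeq\beta\sigma^{2k-2}I,\qquad\cA(X_\sigma)\preceq(t+4M\sigma/\beta)\,\cB(X_\sigma).
\]
\end{lemma}
\begin{proof}
The first inequality is clear, and the second follows from (a) with $j=k$. Condition (b) and Lemma \ref{dom} with $\kappa=\sigma$ give
\[
\cA(U_j)\preceq(1+\sigma)t\,\cB(U_j)+3M\sigma^{-1}\Pi_{j-1}.
\]
Here $\Pi_0=0$, and $\Pi_{j-1}\preceq\beta^{-1}\cB(U_{j-1})$ for $j\ge2$. Multiplying by $\sigma^{2j-2}$ and summing, we get $\cA(X_\sigma)\preceq(t+t\sigma+3M\sigma/\beta)\cB(X_\sigma)$. Finally $\beta\le\|\cB\|$, so $t\le M/\beta$.
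\end{proof}

\begin{theorem}\label{main}
Let $\cA,\cB\in\Pos(n,m)$ and assume that $\cB(I)\succ0$.
\begin{enumerate}
\item The quotient $\rho(\cA,\cB)$ is the least $t$ for which a $(t,\beta)$-chain exists for some $\beta>0$. For $t=\rho(\cA,\cB)$ there is such a chain of length at most $d$.
\item $\nu(\cA,\cB)\le2d-1$. If $\hat\rho>0$ then also $\hat\nu\le2d-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} If a $(t,\beta)$-chain exists, then Lemmas \ref{sum} and \ref{basic}(3) give $\rho\le t$ as $\sigma\to0$.

For the converse we construct $U_0=0,U_1,\dots$ in $\rH_{+,n}$ recursively. We let $\Pi_j$ be the projection on the range of $\cB(U_j)$, and we maintain the property
\begin{equation}\label{vanish}
z^*\cA(U_j)z=z^*\cB(U_j)z=0\quad\text{for }z\in\ker\Pi_j.
\end{equation}
Suppose that $U_j$ has been constructed and $\Pi_j\ne I$. Let $P$ be the projection on $\ker U_j$. Let $z\in\ker\Pi_j$ and $\cC\in\{\cA,\cB\}$. The matrix $D=\cC^\vee(zz^*)$ is positive semidefinite and $\tr DU_j=0$, so $D=PDP$. That is,
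\begin{equation}\label{compress}
z^*\cC(X)z=z^*\cC(PXP)z\quad\text{for all }X\in\rH_n.
\end{equation}
For each $t>\rho$, Lemma \ref{basic}(2) gives $W_t\succeq0$ with $(t\cB-\cA)(W_t)\succ0$. By \eqref{compress}, $z^*(t\cB-\cA)(PW_tP)z>0$ for every nonzero $z\in\ker\Pi_j$. In particular $PW_tP\ne0$. Let $Y$ be a limit point of $PW_tP/\tr(PW_tP)$ as $t\searrow\rho$. Then $Y=PYP$ is a density matrix, and $z^*(\rho\cB-\cA)(Y)z\ge0$ on $\ker\Pi_j$.

Set $U_{j+1}=U_j+Y$. The two summands have orthogonal ranges, so $\|U_{j+1}\|\le1$ and $\rank U_{j+1}>\rank U_j$. By \eqref{vanish}, $U_{j+1}$ satisfies (b) with $t=\rho$. Since $\ker\Pi_{j+1}\subseteq\ker\Pi_j$, condition (b) yields \eqref{vanish} for $j+1$.

As the ranks increase, we reach $\Pi_k=I$ for some $k\le n$. Condition (a) holds when $\beta$ is the least positive eigenvalue of any of the $\cB(U_j)$. The projections increase, so deleting repetitions leaves at most $d$ terms.

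\noindent\emph{(2)} Apply Lemma \ref{sum} to this chain and put $h=(1+4M/\beta)\sigma$. Then
\[
((\rho+h)\cB-\cA)(X_\sigma)\succeq\sigma\cB(X_\sigma)\succeq\beta\sigma^{2d-1}I,\qquad\tr X_\sigma\le4n/3.
\]
So $\omega(\rho+h)$ is at least a positive multiple of $h^{2d-1}$ for small $h$. The bound on $\hat\nu$ is the bound on the index of $(\cB^\vee,\cA^\vee)$.
\end{proof}

\begin{corollary}\label{joint}
Under the assumptions of Lemma \ref{rate} there is $C=C(\cA,\cB)$ such that for all small $\eps$
\[
\hat\rho(\cA,\cB)-C\eps^{\frac1{2d-1}}\le\hat\rho(\cA',\cB')\le\rho(\cA',\cB')\le\rho(\cA,\cB)+C\eps^{\frac1{2d-1}}.
\]
The limit values of $\rho(\cA',\cB')$ as $(\cA',\cB')\to(\cA,\cB)$ form the interval $[\hat\rho,\rho]$. Thus the quotient is jointly continuous at $(\cA,\cB)$ if and only if $\hat\rho=\rho$, and it is then H\"older continuous at this point with exponent $1/(2d-1)$.
\end{corollary}
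\begin{proof}
The inequalities follow from Lemma \ref{rate} and Theorem \ref{main}, the first one being trivial if $\hat\rho=0$. Let $s\in[\hat\rho,\rho]$, so that $\omega(s)=0$. The function \eqref{omega} of the pair $(\cA+s\eps\cI,\cB+\eps\cI)$ is $\omega(t)+(t-s)\eps$. Hence the quotient of this pair is $s$.
\end{proof}

\section{The values of the index for CP-operators}\label{sec:values}
We write $f\asymp g$ if $f/g$ lies between two positive constants.

\begin{theorem}\label{values}
\begin{enumerate}
\item For all $m,n$ there are $\cA,\cB\in CP(n,m)$ with $\cB(I)\succ0$, $\rho=\hat\rho=1$ and $\nu=\hat\nu=2d-1$. If $m=n$ one can take $\cB=\id$.
\item Every rational number $\nu\ge1$ is the index of a pair of CP-operators.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)} First let $m=n=d$, $J=J_d$, $\cA(X)=JXJ^*$ and $\cB=\id$. Then $\rho=1$ and $\tr\cA^k(I)\asymp(k+1)^{2d-2}$. By \eqref{resolvent}, $\omega(1+h)\asymp h^{2d-1}$ for small $h>0$.

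The substitution $X=J^*ZJ$ turns $(\cB^\vee,\cA^\vee)$ into a pair of the same form, with $J$ replaced by the similar matrix $(J^*)^{-1}$. It changes the positive values of \eqref{omega} only by bounded factors. Hence $\hat\rho=1$ and $\hat\nu=2d-1$.

If $m>n$, use the operators $\cA(X)\oplus0$ and $X\oplus(\tr X)I_{m-n}$. If $n>m$, partition $X$ with $X_{11}\in\rH_m$, and use $JX_{11}J^*+(\tr X_{22})I_m$ and $X_{11}$. The function $\omega(t)$ becomes $\min(\omega(t),t)$ in the first case and $\max(\omega(t),-1)$ in the second. In both cases it is unchanged near $t=1$.

\noindent\emph{(2)} Write $\nu=k+p/q$ with integers $k\ge1$ and $0\le p<q$. Denote the diagonal entries of $X\in\rH_{q+k}$ by $x_0,\dots,x_q,y_2,\dots,y_k$. Put $y_1=x_p$ and $y_{k+1}=0$. Define
\begin{align*}
\cA(X)&=\bigoplus_{i=1}^{q-1}\begin{bmatrix}x_i&-x_i\\-x_i&x_i\end{bmatrix}\oplus[x_0+x_q]\oplus\bigoplus_{j=1}^k[y_j+y_{j+1}],\\
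\cB(X)&=\bigoplus_{i=1}^{q-1}\begin{bmatrix}x_{i-1}+x_i&0\\0&x_{i+1}+x_i\end{bmatrix}\oplus[x_0]\oplus\bigoplus_{j=1}^k[y_j].
\end{align*}
Each operator is a sum of diagonal entries of $X$ times positive semidefinite matrices, so it is completely positive. Also $\cB(I)\succ0$. For $t=1+h$ and $0<h\le1$, the blocks of $(t\cB-\cA)(X)$ are
\[
M_i=\begin{bmatrix}tx_{i-1}+hx_i&x_i\\x_i&tx_{i+1}+hx_i\end{bmatrix},\qquad hx_0-x_q,\qquad hy_j-y_{j+1}.
\]
It suffices to show that $\omega(1+h)\asymp h^\nu$.

For the lower bound take the diagonal $X$ with $x_0=1$, $x_i=2^{i^2-q^2-1}h^{i/q}$ for $i\in[q]$, and $y_j=(h/2)^{j-1}x_p$ for $j\in[k]$. Then $x_{i-1}x_{i+1}\ge4x_i^2$, so
\[
M_i\succeq\tfrac12\diag(x_{i-1},x_{i+1})\succeq2^{-q^2-2}hI.
\]
Moreover $hx_0-x_q=h/2$ and $hy_j-y_{j+1}\ge(h/2)^kx_p$. As $\tr X\le q+k$, we see that $\omega(1+h)$ is at least a positive multiple of $h^\nu$.

For the upper bound let $X$ be a density matrix for which all the blocks are $\succeq\mu I$, where $\mu>0$. The scalar blocks give $\mu\le h^kx_p$ and $x_q\le h$. Put $\xi_i=\max(x_i,h)$. From $\det M_i\ge0$ we get $x_i^2\le9\xi_{i-1}\xi_{i+1}$, and hence $\xi_i^2\le9\xi_{i-1}\xi_{i+1}$. So the sequence $3^{i^2}\xi_i$ is logarithmically convex. Since $\xi_0\le1$ and $\xi_q=h$, it follows that $x_p\le3^{q^2}h^{p/q}$. Thus $\mu\le3^{q^2}h^\nu$.
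\end{proof}

\section{Continuity of $\rho(\cdot,\cB)$ and the classical case}\label{sec:cont}
The constant $\beta$ in Theorem \ref{main} depends on $\cA$. We now decide when an estimate uniform in $\cA$ is possible. Let $\beta(\cB)$ be the infimum of the positive eigenvalues of the matrices $\cB(P)$, where $P$ runs over all orthogonal projections in $\rH_n$.

\begin{theorem}\label{dichotomy}
Let $\cB\in\Pos(n,m)$ and $\cB(I)\succ0$. The following are equivalent.
\begin{enumerate}
\item $\rho(\cdot,\cB)$ is continuous on $\Pos(n,m)$.
\item $\rho(\cA_l,\cB)\to\rho(\cA,\cB)$ whenever strictly positive CP-operators $\cA_l$ converge to $\cA$.
\item For $X\in\rH_{+,n}$, the rank of $\cB(X)$ depends only on the rank of $X$.
\item $\beta(\cB)>0$.
\end{enumerate}
If these conditions hold, then for all $\cA,\cA'\in\Pos(n,m)$
\begin{equation}\label{uniform}
|\rho(\cA,\cB)-\rho(\cA',\cB)|\le\frac{10\|\cB\|}{\beta(\cB)^2}\,(\|\cA\|+\|\cA'\|)^{1-\frac1{2d-1}}\|\cA-\cA'\|^{\frac1{2d-1}}.
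\end{equation}
\end{theorem}
\begin{proof}
\emph{(1)$\Rightarrow$(2)} is immediate.

\noindent\emph{(2)$\Rightarrow$(3)} A matrix $X\succeq0$ lies between two positive multiples of the projection $P$ on its range. Hence $\rank\cB(X)=\rank\cB(P)$. Suppose that (3) fails. Then $\rank\cB(P)$ is not constant on the connected set of projections of some fixed rank. As rank is lower semicontinuous, there are projections $P_l\to P$ with $\rank\cB(P_l)>\rank\cB(P)$.

Let $Q_l$ be the projection on the range of $\cB(P_l)$. Passing to a subsequence, assume that $Q_l\to Q$. Then $\rank Q>\rank\cB(P)$, so there is a unit vector $z$ with $Qz=z$ and $\cB(P)z=0$. Consider the CP-operators
\[
\cA_l(X)=\tr((I-P_l)X)\,Q_l,\qquad\cA(X)=\tr((I-P)X)\,Q.
\]
Clearly $\cA_l\to\cA$. For fixed $l$ we have $r(\cA_l,\cB,P_l+sI)=O(s)$ as $s\searrow0$. Hence $\rho(\cA_l,\cB)=0$.

On the other hand, $D=\cB^\vee(zz^*)\succeq0$ satisfies $\tr DP=0$ and $\tr D\le\|\cB\|$. Thus $D\preceq\|\cB\|(I-P)$. For every $X\succ0$ we obtain
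\[
0<z^*\cB(X)z\le\|\cB\|\tr((I-P)X)=\|\cB\|\,z^*\cA(X)z.
\]
So $\rho(\cA,\cB)\ge1/\|\cB\|$. By Lemma \ref{rate} we can choose $\eps_l\searrow0$ with $\rho(\cA_l+\eps_l\cI,\cB)\to0$. This contradicts (2).

\noindent\emph{(3)$\Rightarrow$(4)} On the compact set of projections of a given rank, $\cB(P)$ has a constant rank $s$. If $s>0$, its $s$-th largest eigenvalue is a positive continuous function on this set.

\noindent\emph{(4)$\Rightarrow$(1)} We prove \eqref{uniform}. Write $\beta=\beta(\cB)$ and $b=\|\cB\|\ge\beta$. We claim that for every $t>\rho(\cA,\cB)$ there is a $(t,\beta)$-chain of length at most $d$.

Choose $X\succ0$ with $\cA(X)\preceq t\cB(X)$. Let $X=\sum_iw_ig_ig_i^*$ be a spectral decomposition, with $w_1\ge\dots\ge w_n>0$. Put $P_0=0$ and
\[
P_l=\sum_{i\le l}g_ig_i^*,\qquad U_l=\sum_{i=1}^n\min(1,w_i/w_l)\,g_ig_i^*,\qquad l\in[n].
\]
Let $\Pi_l$ be the projection on the range of $\cB(P_l)$. These projections increase from $0$ to $I$. Since $P_l\preceq U_l\preceq I$, condition (a) of Definition \ref{chain} holds. The matrix $X/w_l-U_l$ lies between $0$ and a multiple of $P_{l-1}$. So for $z\in\ker\Pi_{l-1}$
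\[
z^*\cA(U_l)z\le z^*\cA(X)z/w_l\le t\,z^*\cB(X)z/w_l=t\,z^*\cB(U_l)z.
\]
This is (b). Deleting repetitions proves the claim.

Let $a=\|\cA\|+\|\cA'\|$, $\eps=\|\cA-\cA'\|>0$ and $\sigma=(\eps/a)^{1/(2d-1)}$. The right side of \eqref{uniform} is $10ab\sigma/\beta^2$. As $\cB(I)\succeq\beta I$, both quotients lie in $[0,a/\beta]$. So we may assume that $\sigma\le\frac12$. The matrix $X_\sigma$ of Lemma \ref{sum} satisfies
\[
(\cA'-\cA)(X_\sigma)\preceq\tfrac43\eps I\preceq\frac{4\eps}{3\beta\sigma^{2d-2}}\,\cB(X_\sigma)=\frac{4a\sigma}{3\beta}\,\cB(X_\sigma).
\]
By Lemmas \ref{sum} and \ref{basic}(3),
\[
\rho(\cA',\cB)\le t+\frac{4(a+tb)\sigma}{\beta}+\frac{4a\sigma}{3\beta}.
\]
Let $t$ decrease to $\rho(\cA,\cB)\le a/\beta$. We get $\rho(\cA',\cB)-\rho(\cA,\cB)\le\frac{28}3ab\sigma/\beta^2$. Now interchange $\cA$ and $\cA'$.
\end{proof}

\begin{corollary}
Inequality \eqref{qelsner} holds. The spectral radius is not locally H\"older continuous on $CP(n,n)$ with any exponent larger than $1/(2n-1)$.
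\end{corollary}
\begin{proof}
We have $\beta(\id)=\|\id\|=1$. Sharpness follows from Theorem \ref{values}(1) and Lemma \ref{rate}(1).
\end{proof}

Condition (3) holds for every strictly positive operator, for $X\mapsto X\oplus\dots\oplus X$, and for unitarily covariant operators such as $X\mapsto(\tr X)I-X^\top$. It fails for the partial trace when both factors have dimension at least $2$, as one sees by comparing a product vector with an entangled one. It also fails for $X\mapsto\diag(x_{11},\dots,x_{nn})$, $n\ge2$, which represents the matrix $B=I_n$. For this operator the quotient is continuous along matrices, by Theorem \ref{matrix}, but not on $CP(n,n)$. By Lemma \ref{basic}(4), if $\cA^\vee(I)\succ0$ then $1/\hat\rho(\cA,\cdot)$ is continuous exactly when $\cA^\vee$ satisfies (3).

\section{Approximation of $\rho(\cA,\cB)$ for strictly positive $\cB$}\label{sec:hard}
A straight-line program computes an integer $u$ from the constant $1$ by additions, subtractions and multiplications. PosSLP is the problem of deciding whether $u>0$ \cite{ABKM}. We call an operator rational if its matrix in the basis of matrix units is rational. A quantum channel is a trace preserving CP-operator. All pairs in the next theorem are strictly positive, so $\rho=\hat\rho$ for them.

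\begin{theorem}\label{hard}
Let $L\ge2$ be an integer given in binary.
\begin{enumerate}
\item For each $n\ge2$ one can construct, in time polynomial in $n$ and $\log L$, rational strictly positive $\cA,\cB\in CP(n,n)$ such that
\[
\rho(\cA,\cB)\ge L,\qquad\rho(\cA,\cB+2^{-2^n}\cI)\le1/L.
\]
\item From $L$ and a straight-line program for $u$ one can construct in polynomial time rational strictly positive CP-operators $\cA,\cB$ such that $\rho(\cA,\cB)\le1/L$ if $u>0$, and $\rho(\cA,\cB)\ge L$ if $u\le0$.
\item In (2) the operators can be taken to be quantum channels, if the bound $1/L$ is replaced by $1+1/L$.
\end{enumerate}
\end{theorem}

In particular, $\delta$-positivity in \cite[Theorem 8.4]{Fri} cannot be weakened to $\cB\succ0$ unless PosSLP is solvable in polynomial time. Note that $\rho\ge1$ for any two channels.

The idea of the proof is to build a pair $(\cT,\cT^\vee)$ with a wide interval $[\hat\rho,\rho]$. Where a small perturbation sends the quotient is then decided by one vector, whose coordinates are the intermediate results of a computation.

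A \emph{program of length $N$} is a list of instructions, one for each $g=2,\dots,N$, of the form $v_g=v_i\pm v_j$ or $v_g=v_iv_j$ with $i,j\in[g-1]$. We run it on the input $v_1=\eta$, and fix
\[
\eta=\frac{2^{-4N}}L,\qquad\tau=4^{-N-1},\qquad\gamma=\frac\tau{32L}.
\]
By induction $|v_g|\le2^{g-1}\eta\le\eta^{1/2}$ for $g\in[N]$. Let $n=N+1$, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb C^n$. Put $v=(1,v_1,\dots,v_N)^\top$ and $Y=vv^\top$. Then $1\le\|Y\|\le2$. The vector $v$ is used only in the analysis and is never computed. Define
\[
T_1=e_0(e_1-\eta e_0)^\top,\qquad
T_g=\begin{cases}e_0(e_g-e_i\mp e_j)^\top&\text{if }v_g=v_i\pm v_j,\\ e_0e_g^\top-e_ie_j^\top&\text{if }v_g=v_iv_j.\end{cases}
\]
Thus $v^\top T_gv=0$ for all $g\in[N]$. Let $\cT(X)=\sum_gT_gXT_g^\top$. For $\cC\in CP(n,n)$ put $\varphi(\cC)=v^\top\cC(Y)v$. Both $\varphi(\cC)$ and $\tr\cC(I)$ are unchanged when $\cC$ is replaced by $\cC^\vee$.

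\begin{lemma}\label{switch}
Let $\cE,\cF\in CP(n,n)$ be strictly positive, with $\tr\cE(I)\le\gamma$ and $\tr\cF(I)\le\gamma$. Let $\cA=\cT+\cE$ and $\cB=\cT^\vee+\cF$.
\begin{enumerate}
\item If $2L\varphi(\cE)\le\varphi(\cF)$ then $\rho(\cA,\cB)\le1/L$.
\item If $2L\varphi(\cF)\le\varphi(\cE)$ then $\rho(\cA,\cB)\ge L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)} Let $\Pi$ be the projection on $v^\perp$. Each vector $T_gv$ is either $0$ or $v_ge_0-v_je_i$. It is orthogonal to $v$ and has norm at most $2^N\eta$. Hence
\begin{equation}\label{small}
L\,\cT(Y)\preceq LN4^N\eta^2\,\Pi\preceq\tfrac\tau2\Pi.
\end{equation}
Let $x\in\mathbb C^n$ and $y=x-x_0v$. Then $y_0=0$ and $\Pi y=\Pi x$. Let $f\ge0$ be given by $f^2=x^*\cT^\vee(Y)x=\sum_g|v^\top T_gy|^2$. The number $v^\top T_gy$ equals $y_1$, $y_g-y_i\mp y_j$ or $y_g-v_iy_j$, according to the type of $g$. So $|y_g|\le f+2\max_{i<g}|y_i|$, which gives $|y_g|\le(2^g-1)f$. Therefore $\|\Pi x\|^2\le\|y\|^2\le4^{N+1}f^2$. That is,
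\begin{equation}\label{large}
\cT^\vee(Y)\succeq\tau\Pi.
\end{equation}
The matrices $F=L\cE(Y)$ and $G=\frac12\cF(Y)$ have norm at most $2L\gamma$, and $v^\top Fv\le v^\top Gv$ by assumption. Lemma \ref{dom} with $\kappa=1$ yields
\[
L\,\cE(Y)\preceq\cF(Y)+16L\gamma\,\Pi=\cF(Y)+\tfrac\tau2\Pi.
\]
Adding \eqref{small} and using \eqref{large}, we get $L\cA(Y)\preceq\cB(Y)$. Now apply Lemma \ref{basic}(3).

\noindent\emph{(2)} Part (1) applies to $(\cB^\vee,\cA^\vee)=(\cT+\cF^\vee,\cT^\vee+\cE^\vee)$. The claim follows from Lemma \ref{basic}(4).
\end{proof}

We also need a strictly positive operator on which $\varphi$ can be doubly exponentially small.

\begin{lemma}\label{positive}
Let $S$ be the set of $i\in[N]$ for which the program has no instruction $v_g=v_iv_i$. Let $\cP\in CP(n,n)$ have the Kraus matrices
\[
e_ie_j^\top-e_je_i^\top\ \ (0\le i<j\le N),\qquad T_g\ \ (g\in[N]),\qquad e_ie_i^\top\ \ (i\in S).
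\]
Then $\cP\succ0$, $\tr\cP(I)\ge n^2$ and $\varphi(\cP)=\sum_{i\in S}v_i^4$.
\end{lemma}
\begin{proof}
Summing over the Kraus matrices $K$, we have $\varphi(\cP)=\sum_K(v^\top Kv)^2$ and $\tr\cP(I)=\sum_K\tr KK^\top$. Since $N\in S$, the last sum is at least $N(N+1)+N+1=n^2$. This gives the last two claims.

Suppose that $z^*\cP(xx^*)z=0$ with $x,z\ne0$. Then $z^*Kx=0$ for all $K$. The first family shows that $\bar z$ is a multiple of $x$. Hence $x^\top Kx=0$ for all $K$. The third family gives $x_i=0$ for $i\in S$. For any other $i\in[N]$ there is $g>i$ with $0=x^\top T_gx=x_0x_g-x_i^2$. By downward induction $x_1=\dots=x_N=0$. Finally $0=x^\top T_1x=-\eta x_0^2$. So $x=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
\emph{(1)} Take $N=n-1$ and the instructions $v_g=v_{g-1}v_{g-1}$. Then $S=\{N\}$ and $\varphi(\cP)=\eta^{2^n}$. Put $\cE=\gamma\cP/\tr\cP(I)$ and $\cF=\cE/(2L)$. Lemma \ref{switch}(2) gives $\rho(\cA,\cB)\ge L$.

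Let $\eps=2L\varphi(\cE)$. Then $\eps n^2\le2L\gamma\eta^{2^n}\le\min(\gamma/2,\,2^{-2^n})$. Since $\tr\cI(I)=n^2$ and $\varphi(\cI)\ge1$, Lemma \ref{switch}(1) applies to $\cE$ and $\cF+\eps\cI$. Hence
\[
\rho(\cA,\cB+2^{-2^n}\cI)\le\rho(\cA,\cB+\eps\cI)\le1/L.
\]

\noindent\emph{(2)} We first convert the sign of $u$ into a large ratio, using the scaled Newton iteration for the sign function \cite[Chapter 5]{Hig}. Let $R_j=2^{2^j}$. If the given straight-line program has $s$ steps and $k=s+2$, then $\xi_k=2u-1$ satisfies $1\le|\xi_k|\le R_k$. For $j=k-1,\dots,0$ put
\[
\xi_j=\frac12\Big(\frac{\xi_{j+1}}{R_j}+\frac{R_j}{\xi_{j+1}}\Big).
\]
As $R_{j+1}=R_j^2$, induction shows that $1\le|\xi_j|\le R_j$ and that $\xi_j$ has the sign of $2u-1$. We have $\xi_j=p_j/q_j$, where $p_k=2u-1$, $q_k=1$ and
\[
p_j=p_{j+1}^2+R_j^2q_{j+1}^2,\qquad q_j=2R_jp_{j+1}q_{j+1}.
\]
If $u>0$ then $\xi_0\in[1,2]$, so $3|p_0-q_0|\le|p_0+q_0|$. If $u\le0$ then $3|p_0+q_0|\le|p_0-q_0|$. Let $\ell$ be the least integer with $9^\ell\ge4L$, and put $\alpha=(p_0-q_0)^\ell$, $\alpha'=(p_0+q_0)^\ell$. These integers are not both zero, and a straight-line program for them can be written down in polynomial time. They satisfy
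\begin{equation}\label{gap}
4L\alpha^2\le\alpha'^2\ \text{ if }u>0,\qquad4L\alpha'^2\le\alpha^2\ \text{ if }u\le0.
\end{equation}

Next we eliminate the constant $1$, treating $\eta$ for the moment as an indeterminate. Represent $1$ by the fraction $\eta/\eta$, and carry out all operations on numerators and denominators, without cancellation. Each integer $w$ is then represented by two monomials $w\eta^e,\eta^e$. Bringing $\alpha,\alpha'$ to a common denominator, we obtain a program of polynomial length $N_0$ and indices $a,b$ with
\[
v_a=\alpha\eta^D,\qquad v_b=\alpha'\eta^D.
\]
Since $v_g$ has degree at most $2^{g-1}$ in $\eta$, we have $D\le2^{N_0-1}$.

For each $g\in[N_0]$ append $N_0$ successive squarings of $v_g$. The new program has length $N=N_0+N_0^2$, and we now give $\eta$ its value $2^{-4N}/L$. The set $S$ consists of the last elements of the $N_0$ appended sequences. As $|v_g|\le\eta^{1/2}$ and $4LN_0\eta\le1$, we get
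\begin{equation}\label{tiny}
4L\varphi(\cP)\le4LN_0\eta^{2^{N_0+1}}\le\eta^{2^{N_0}}\le\max(v_a^2,v_b^2).
\end{equation}
With $c=\gamma/(1+\tr\cP(I))$ and $X=[x_{ij}]$ define
\[
\cE(X)=c\big(\cP(X)+x_{aa}e_0e_0^\top\big),\qquad\cF(X)=c\big(\cP(X)+x_{bb}e_0e_0^\top\big).
\]
These CP-operators are strictly positive, and $\tr\cE(I)=\tr\cF(I)=\gamma$. Furthermore $\varphi(\cE)=c(\varphi(\cP)+v_a^2)$ and $\varphi(\cF)=c(\varphi(\cP)+v_b^2)$. By \eqref{gap} and \eqref{tiny}, part (1) of Lemma \ref{switch} applies if $u>0$, and part (2) applies if $u\le0$. The entries of $\cT,\cE,\cF$ are rational numbers with $O(N+\log L)$ bits, and they are computed directly from the list of instructions.

\noindent\emph{(3)} Let $\cA,\cB$ be as in (2), and put $c'=\big((L+1)\tr(\cA+\cB)(I)\big)^{-1}$. For $\cC\in\{\cA,\cB\}$ define
\[
\tilde\cC(X)=c'\cC(X)\oplus[\tr X-c'\tr\cC(X)].
\]
For a density matrix $X$ the last entry lies in $[\frac L{L+1},1]$. So $\tilde\cA,\tilde\cB$ are rational strictly positive quantum channels, and
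\[
\rho(\cA,\cB)\le\rho(\tilde\cA,\tilde\cB)\le\max\big(\rho(\cA,\cB),\,1+1/L\big).\qedhere
\]
\end{proof}

\end{document}
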